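# Optimal Number of Streams for Large Rayleigh MIMO Channels with Joint Sum and Per-antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the optimal transmit strategy, asymptotically in the number $N$ of transmit antennas, under a sum power constraint and equal per-antenna power constraints. The channel is i.i.d. Rayleigh, has $\lfloor\beta N\rfloor$ receive antennas, and is known at both ends. The headroom $\kappa$ is the per-antenna limit divided by the average power per antenna, and we assume $\kappa\ge1+N^{-1/5+\varepsilon}$. At every signal-to-noise ratio (SNR), either ordinary water-filling is optimal or the optimal covariance is asymptotically given by an explicit penalized water-filling rule. We then find the rank of the exact optimizer at low SNR, meaning a total received SNR of order at most $N^{-2/3}$. For fixed $\kappa>1$ the rank is asymptotic to an explicit multiple of $\ln N$, although the sum power constraint alone calls for a bounded number of streams. Beamforming becomes optimal at $\kappa=\frac23\ln N+O(1)$, and we give the limiting probability of its optimality throughout this window.**

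***Index Terms*—Sum power constraint, per-antenna power constraint, MIMO, beamforming, rank, random matrices, large deviations.**

## I. Introduction

A transmitter with many antennas has an overall energy budget and also a limit on each amplifier. A basic question about its optimal strategy is whether one beam suffices and, if it does not, how many streams are needed.

Under a sum power constraint, water-filling is optimal [2], and it reduces to beamforming as the SNR tends to zero. Per-antenna constraints are treated in [3] for one receive antenna and in [4] for several. In [1], Cao, Oechtering, Schaefer and Skoglund combine the two constraints for one receive antenna. They prove that beamforming stays optimal and that the optimal beam is obtained by repeatedly clipping the sum power solution; see also [5]. For several receive antennas, methods for computing the optimum are given in [6] and [7]. In [8], a closed form is found for channels of full column rank at sufficiently high power, and the general case is noted to be open. These works do not determine the rank of the optimizer for large arrays at low SNR.

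The closest work on the rank concerns per-antenna constraints only. At vanishing SNR that problem is a semidefinite program with prescribed diagonal. For a symmetric Gaussian cost matrix, Hastings [9] predicted a rank of order $N^{2/5}$. In [10], this exponent is explained by balancing the spectral cost of using more modes against the cost of correcting the diagonal. Rigorous results on the rank of such programs have recently appeared in [11] and [12]. We borrow the balancing idea from [10], and a correction through the resolvent on the complementary modes is also used in [12].

Joint constraints lead to a different mechanism. With headroom, the cost comes from the rare antennas whose power would exceed the limit, so the problem is one of large deviations. For i.i.d. Rayleigh channels of proportional dimensions, equal per-antenna limits and $\kappa\ge1+N^{-1/5+\varepsilon}$, we prove the following.

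- At every SNR, the optimum is either ordinary water-filling or, asymptotically, the solution of a convex program in the eigenmode powers alone (Proposition 1 and Theorem 1).
- For total received SNR $O(N^{-2/3})$ and $\kappa=o(\ln N)$, we find the number of streams with its sharp constant. For SNR $o(N^{-2/3})$ and $\kappa\sim a\ln N$, it is exactly $\lceil2/(3a)\rceil$, provided $2/(3a)$ is not an integer (Theorem 2).
- For SNR $O(N^{-2/3})$, beamforming has a sharp threshold at $\kappa=\frac23\ln N$ (Theorem 3).

All statements are asymptotic in $N$. We do not treat the window $\kappa-1\le N^{-1/5+o(1)}$, which contains the case of per-antenna constraints only.

Section II gives the model and Section III states the results. Section IV evaluates them, and Section V concludes. The proofs are in the Appendix.

*Notation:* We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A vector $\xi\in\mathbb R^N$ is identified with a diagonal matrix, and $\langle\xi\rangle=N^{-1}\sum_i\xi_i$. Products of such vectors are entrywise. "W.h.p." means with probability tending to one. Positive constants $c,C$ depend only on fixed parameters, and $\asymp$ means equality up to such constants. The symbols $\tilde O(b)$ and $\tilde o(b)$ denote quantities of modulus at most $b(\ln N)^C$ and $bN^{-c}$, respectively, and $\tilde\Omega(b)$ denotes a quantity at least $b(\ln N)^{-C}$. The variables $\chi,\chi_1,\chi_2,\dots$ are independent unit exponentials.

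## II. System Model and Power Constraints

### A. System Model

The channel is $y=Hx+z$ with $z\sim\mathcal{CN}(0,I)$. The $N_r\times N$ matrix $H$ has i.i.d. $\mathcal{CN}(0,1)$ entries, where $N_r=\lfloor\beta N\rfloor$ and $\beta>0$ is fixed. It is drawn once and is known at both ends. Put

$$W=\frac{H^HH}{(\sqrt N+\sqrt{N_r})^2}=V\,\mathrm{diag}(\lambda_1,\dots,\lambda_N)V^H,\qquad\lambda_1\ge\dots\ge\lambda_N.$$

The unitary matrix $V=[v_1,\dots,v_N]$ is Haar distributed and independent of the eigenvalues. We define

$$e_j=\lambda_1-\lambda_j,\qquad E=\lambda_1I-W,\qquad n(t)=\#\{j:e_j<t\},\qquad\gamma=1+\sqrt\beta.$$

### B. Power Constraints

The transmit covariance $Q\succeq0$ must satisfy $\mathrm{tr}\,Q\le P_{tot}$ and $Q_{ii}\le\hat P$ for all $i$. Its rank is the number of streams. The headroom and the total received SNR are

$$\kappa=N\hat P/P_{tot},\qquad\rho=P_{tot}(\sqrt N+\sqrt{N_r})^2.$$

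Both are deterministic and may depend on $N$. Throughout, $\varepsilon\in(0,1/5)$ is fixed and

$$d:=\kappa-1\ge N^{-1/5+\varepsilon}.\tag{1}$$

We use the scales

$$k=\lceil(1+d^{-2})\ln^3N\rceil,\qquad\mu=(k/N)^{2/3},\qquad\alpha=k\mu.\tag{2}$$

By (1), $\alpha=\tilde O(N^{-10\varepsilon/3})$.

## III. Problem Formulations and Solutions

### A. Review of Known Results

*1) Sum Power Constraint:* With $X=Q/P_{tot}$, the rate in nats is $\rho f(X)$, where

$$f(X)=\rho^{-1}\ln\det(I+\rho W^{1/2}XW^{1/2}).$$

We include the limit $\rho=0$, where $f(X)=\mathrm{tr}(WX)$. Under the sum power constraint alone, the optimizer is $V\mathrm{diag}(p)V^H$ with $\rho p_j=(\mathrm{const}-1/\lambda_j)_+$. For $\rho=0$ it is $v_1v_1^H$.

*2) Channel Spectrum:* The largest eigenvalues obey the following limit law [13].

**(F1)** The variables $(\beta^{1/4}\gamma N)^{2/3}(\lambda_j-1)$ converge in finite-dimensional distributions to the points $A_1>A_2>\cdots$ of the Airy point process.

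The number of nonzero eigenvalues in an interval is distributed as a sum of independent Bernoulli variables [14]. Its mean is within $O(1)$ of the Marchenko–Pastur value [15]. The Marchenko–Pastur law of $W$ gives mass $(c_\beta+o(1))t^{3/2}$ to $(1-t,1)$ as $t\to0$, and it integrates $(1-\lambda)^{-1}$ to $\gamma$. Chebyshev's inequality on a geometric grid, Bernstein's inequality and (F1) therefore give two more facts.

**(F2)** If $N^{2/3}t_N\to\infty$ and $t'_N\to0$, then $n(t)=(1+o_P(1))c_\beta Nt^{3/2}$ uniformly on $[t_N,t_N']$. In particular, $e_k\asymp\mu$ w.h.p.

**(F3)** W.h.p., $\lambda_1=1+\tilde O(N^{-2/3})$, $e_2=\tilde\Omega(N^{-2/3})$ and $n(t)=\tilde O(1+Nt^{3/2})$ for all $t\ge0$. The Kolmogorov distance from the empirical spectrum to the Marchenko–Pastur law is $\tilde O(N^{-1/2})$.

### B. Maximum Rate with Joint Sum and Per-antenna Power Constraints

*1) Problem Formulation:* If $\mathrm{tr}\,X<1$, some antenna is below its limit, and adding power to it increases the rate. Hence the problem is

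$$\text{maximize }f(X)\quad\text{subject to}\quad X\succeq0,\quad\mathrm{tr}\,X=1,\quad NX_{ii}\le\kappa\ \ \forall i.\tag{3}$$

*2) Properties of the Optimal Transmit Strategy:* We first locate the range in which the per-antenna constraints matter.

**Proposition 1.** *If $\rho\ge\alpha$ or $\kappa\ge2\ln N$, then w.h.p. the water-filling solution is feasible for (3), and is therefore its optimizer.*

**Proposition 2.** *Fix $\kappa>1$ and an integer $r\ge1$, and let $\rho\le\alpha$. There is $c>0$ such that w.h.p. the optimal value of (3) is $1-o(1)$, while every feasible $X$ of rank at most $r$ has $f(X)\le1-c$.*

*Proof:* Both propositions are proved in Appendix A. ∎

Thus, at low SNR and fixed headroom, any bounded number of streams loses a constant fraction of the capacity.

*3) Optimal Power Allocation:* If eigenmode $j$ receives a fraction $p_j$ of the power, the normalized power of a typical antenna behaves like $q=\sum_jp_j\chi_j$. The cost of clipping that antenna to $\kappa$ turns out to be

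$$\Phi(q)=\gamma^{-1}(\sqrt q-\sqrt\kappa)_+^2.$$

Its derivative is $\varphi(q)=\gamma^{-1}(1-\sqrt{\kappa/q})_+$. For given eigenvalues, let $p$ minimize

$$J(p)=\sum_je_jp_j+\frac\rho2\|p\|^2+\mathbb E\,\Phi\Big(\sum_jp_j\chi_j\Big)\tag{4}$$

over probability vectors. The function $J$ is strictly convex. Integration by parts gives $\mathbb E[(\chi_j-1)\varphi(q)]=p_j\theta_j$, where $\theta_j=\mathbb E[\chi_j\varphi'(q)]>0$. The minimizer is therefore characterized by

$$p_j=\frac{(\nu-e_j)_+}{\rho+\theta_j}\tag{5}$$

for a water level $\nu>0$. In this rule, the per-antenna limits act as an additional SNR $\theta_j$.

**Theorem 1.** *Assume (1), $\kappa\le2\ln N$ and $0\le\rho\le\alpha$. There is $c=c(\beta,\varepsilon)>0$ such that, with $\tau=N^{-c}$, w.h.p. every optimizer $X$ of (3) satisfies*

$$|f(X)-\lambda_1+J(p)|\le\tau\mu,\tag{6}$$

$$\|X-V\mathrm{diag}(p)V^H\|_F\le\tau\|p\|,\tag{7}$$

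$$n(\nu-\tau\mu)-\tau k\ \le\ \mathrm{rank}\,X\ \le\ n(\nu+\tau\mu)+\tau k.\tag{8}$$

*Proof:* See Appendices B–D. We eliminate the weak eigenmodes and compare the exact Lagrange multipliers with those predicted by (4). The upper bound in (8) comes from the kernel of the dual slack matrix, so it also excludes streams of arbitrarily small power. ∎

*4) Number of Streams:* Let $\ell(t)=1-t^{2/3}$. For $\kappa>1$, let $w_\kappa>0$ be the unique solution $w$ of

$$\int_0^1\frac{\ell(t)}{1+w\ell(t)}\,dt=\frac2{5\kappa}.\tag{9}$$

**Theorem 2.** *Assume (1), and let $X$ be any optimizer of (3).*

*(a) If $\kappa=o(\ln N)$ and $\rho=O(N^{-2/3})$, then*

$$\mathrm{rank}\,X=(1+o_P(1))\,\frac{5\kappa}{2w_\kappa(1+w_\kappa-\kappa)}\,\ln\big(N\min\{1,\kappa-1\}^5\big).\tag{10}$$

*(b) If $\kappa/\ln N\to a\in(0,\infty)$, $2/(3a)$ is not an integer, and $\rho=o(N^{-2/3})$, then w.h.p.*

$$\mathrm{rank}\,X=\lceil2/(3a)\rceil.$$

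*Proof:* See Appendix E, where (5) is solved by exponential tilting. ∎

*5) Beamforming Threshold:* The transition to a single stream can be described exactly.

**Theorem 3.** *Assume (1), $N^{2/3}\rho\to r\in[0,\infty)$ and $\kappa-\frac23\ln N\to x\in[-\infty,\infty]$. The probability that (3) has an optimizer of rank one converges to*

$$\mathbb P\left(A_1-A_2\ \ge\ \beta^{1/6}\gamma^{2/3}\Big(r+\frac{e^{-x}}{2\gamma}\Big)\right).\tag{11}$$

*Proof:* See Appendix F. ∎

**Remark 1.** The largest normalized antenna power of $v_1v_1^H$ is $(1+o_P(1))\ln N$. For $\rho=o(N^{-2/3})$ and $\kappa\sim a\ln N$ with $2/3<a<1$, the sum power beam is therefore infeasible, yet another single beam is optimal, as in [1]. For $a<2/3$, no single beam is optimal.

## IV. Numerical Examples

We evaluate the limiting formulas. The values below are asymptotic constants, not simulation results.

*a) Fixed headroom:* For $\kappa=2$ (3 dB), (9) gives $w_\kappa\approx1.94$, and the rank grows as $2.74\ln N$. For $\kappa=4$ (6 dB), $w_\kappa\approx6.30$, and it grows as $0.48\ln N$.

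*b) Small headroom:* As $d\to0$, $w_\kappa\sim7d/4$, and (10) becomes $\frac{40}{21}d^{-2}\ln(Nd^5)$. As $d$ approaches $N^{-1/5}$, its exponent approaches the value $2/5$ of [9], [10].

*c) Large headroom:* As $\kappa\to\infty$, $w_\kappa\sim5\kappa/2$, and (10) becomes $2\ln N/(3\kappa)$. In Theorem 2(b), there are two streams for $1/3<a<2/3$ and three for $2/9<a<1/3$.

## V. Conclusions

For large i.i.d. Rayleigh channels with equal per-antenna limits satisfying (1), the joint constraint problem reduces to a power allocation over eigenmodes. At low SNR, the optimum spreads its power until the probability that an antenna needs clipping is balanced against the cost of using weaker modes. A fixed headroom then requires a number of streams proportional to $\ln N$, and the optimality of beamforming found in [1] returns at headroom $\frac23\ln N$.

## Appendix

### A. Proof of Propositions 1 and 2

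Let $p$ be any probability vector independent of $V$, and let $X=V\mathrm{diag}(p)V^H$. Then $NX_{ii}$ is distributed as the conditional expectation of $q=\sum_jp_j\chi_j$ given $(\chi_j/\sum_{l\le N}\chi_l)_{j\le N}$. By Jensen's inequality, Chernoff bounds for $q$ also hold for $NX_{ii}$. Each of these variables exceeds $1+t$ with probability at most

$$\exp\big(-c\min\{t,t^2\}/\max_jp_j\big),\tag{12}$$

and exceeds $\kappa$ with probability at most $4e^{-3\kappa/4}$.

The last bound and a union bound settle the case $\kappa\ge2\ln N$. If $\rho\ge\alpha$, water-filling gives $p_j\ge p_1-2e_k/\rho$ for $j\le k$. Hence $p_1\le1/k+2e_k/\rho=O(1/k)$. Since $k\min\{d,d^2\}\ge\ln^3N$, (12) proves Proposition 1.

By (12), the matrix $X_u=k^{-1}\sum_{j\le k}v_jv_j^H$ also satisfies, w.h.p. and for $\rho\le\alpha$,

$$N(X_u)_{ii}\le1+d/2\ \ \forall i,\qquad f(X_u)\ge\lambda_1-e_k-\frac{\rho\lambda_1^2}{2k}=\lambda_1-O(\mu).\tag{13}$$

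This proves the first claim of Proposition 2.

For the second claim, realize the span of the first $\lfloor\epsilon N\rfloor$ eigenvectors as the range of a standard Gaussian matrix $G$ with rows $g_i^H$. Here $\epsilon$ is a small constant. Consider matrices $A$ with $r$ columns and $1/2\le\|A\|_F\le2$. Since $\|A\|\ge1/(2\sqrt r)$, the average $N^{-1}\sum_i(\|A^Hg_i\|-\sqrt\kappa)_+$ has mean at least $c_1(\kappa,r)>0$. By Gaussian concentration and a net of size $e^{C(\kappa,r)\epsilon N}$, w.h.p. this average is at least $c_1/4$ for all such $A$, if $\epsilon$ is small enough.

Write a feasible $X$ of rank at most $r$ as $ZZ^H$, where $Z=GA/\sqrt N+Z'$ and $G^HZ'=0$. If $\|Z'\|_F\le1/2$, then $1/2\le\|A\|_F\le2$, and feasibility bounds the same average by $\|Z'\|_F$. In all cases, therefore, $\|Z'\|_F\ge\min\{1/2,c_1/4\}$. Finally, $f(X)\le\mathrm{tr}(WX)\le\lambda_1-e_{\lfloor\epsilon N\rfloor}\|Z'\|_F^2$, and $e_{\lfloor\epsilon N\rfloor}$ is bounded away from zero w.h.p. ∎

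### B. Properties of the Power Allocation (5)

In Appendices B–D we assume the hypotheses of Theorem 1 and condition on eigenvalues satisfying (F2) and (F3). Put $\sigma=k^{-1/2}$ and $u=d/\ln N$. Then $\mu=\alpha\sigma^2$, and $\sigma$, $d$ and $u$ agree up to powers of $\ln N$. Let $p$ minimize (4), and let $K=n(\nu)$ be its number of positive entries.

For $t>1$, let $I(t)=\max_s[st+\sum_j\ln(1-sp_j)]$. At the maximizer $s=I'(t)$, set $w_j=sp_j/(1-sp_j)$ and $v=\|w\|$. Then

$$st=\sum_jw_j,\qquad s=\sum_j\frac{w_j}{1+w_j},\qquad I(t)=\sum_j\big(w_j-\ln(1+w_j)\big).\tag{14}$$

Since $s(t-1)=\sum_jw_j^2/(1+w_j)$, termwise comparison gives

$$I(t)\le s(t-1)\le2I(t),\qquad\sqrt{2I(t)}\le v\le C(1+I(t)).\tag{15}$$

In particular, $I(t)/(t-1)^2$ is nonincreasing.

Exponential tilting multiplies $\chi_j$ by $1+w_j$. For nonnegative $F$ it gives

$$\mathbb EF(q)=e^{-I(t)}\,\mathbb E\big[e^{-T}F(t+T/s)\big],\qquad T=\sum_jw_j(\chi_j-1).\tag{16}$$

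The variable $T$ is log-concave, with mean zero and variance $v^2$. Its density is at most $1/v$ everywhere and at least $c/v$ on $[-cv,cv]$ [16]. Thus

$$\frac{ce^{-I(t)}}{1+I(t)}\le\mathbb P(q>t)\le e^{-I(t)}.\tag{17}$$

Unless stated otherwise, $I$, $s$, $w_j$ and $v$ refer to $t=\kappa$.

**Lemma 1.**

*(a) $J(p)=\tilde O(\mu)$, $\mathbb P(q>\kappa-u)=\tilde O(\alpha)$ and $I\ge\ln(1/\alpha)-O(\ln\ln N)$.*

*(b) $\theta_j=O(e^{-I})$, $\|p\|\le d$ and $\nu=\tilde O(\mu)$. Moreover, $K$ and $k$ agree up to powers of $\ln N$.*

*(c) Either $\rho+e^{-I}=\tilde\Omega(\alpha)$, or $\nu\le e_2/2$.*

*Proof:* The uniform vector on $k$ modes and (12) give $J(p)=\tilde O(\mu)$. Since $\Phi(\kappa+u)=\tilde\Omega(\sigma^2)$, Markov's inequality gives $\mathbb P(q>\kappa+u)=\tilde O(\alpha)$. By (17), $I(\kappa+u)\ge\ln(1/\alpha)-O(\ln\ln N)$. Also $I(\kappa-u)\ge(1-4/\ln N)I(\kappa+u)$. This proves (a), and shows that $v\to\infty$ and $s\kappa\to\infty$.

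Weighting the law of an exponential variable by its value adds an independent exponential to it. Tilting therefore gives

$$\theta_j=\frac{(1+w_j)e^{-I}}{2\gamma\kappa v}\,\zeta_j,\qquad\zeta_j=v\int_0^\infty e^{-t}\Big(1+\frac t{s\kappa}\Big)^{-3/2}h_j(t)\,dt,\tag{18}$$

where $h_j$ is the density of $T+w_j\chi$. As $w_j\le v$, the density bounds above give $\zeta_j\asymp1$, and hence $\theta_j=O(e^{-I})$.

Next, $s^2\|p\|^2=\sum_jw_j^2/(1+w_j)^2\le sd$, so (15) gives $\|p\|^2\le d^2/I\le d^2$. By (5),

$$\nu=\sum_je_jp_j+\sum_j(\rho+\theta_j)p_j^2=\tilde O(\mu).$$

Thus $K=\tilde O(k)$ by (F3), while $K\ge\|p\|^{-2}\ge d^{-2}$. This proves (b).

For (c), suppose $\nu>e_2/2$. If $\nu\le N^{-2/3}\ln N$, then $K$ and $k$ are $\tilde O(1)$, and $\nu=\tilde\Omega(\alpha)$. Otherwise (F2) gives $\sum_j(\nu-e_j)_+\asymp K^{5/3}N^{-2/3}$. In both cases $\sum_jp_j(\rho+\theta_j)=\sum_j(\nu-e_j)_+=\tilde\Omega(\alpha)$, and (b) proves the claim. ∎

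### C. Elimination of the Weak Eigenmodes

Put $L=\lfloor N^{1-\varepsilon/10}\rfloor$, $V_L=[v_1,\dots,v_L]$ and $E_L=\mathrm{diag}(e_1,\dots,e_L)$. Define

$$\Sigma=(E_L+\mu)^{-1},\qquad\eta^2=\frac{\mathrm{tr}\,\Sigma}N,\qquad R=\sum_{j>L}\frac{v_jv_j^H}{e_j}.$$

By (F2) and (F3),

$$\eta^2=O\big((L/N)^{1/3}\big),\qquad\|R\|=O(N^{\varepsilon/15}),\qquad\mathrm{tr}\,R/N=\gamma+\tilde o(1).$$

In particular, $\eta$ and $\sqrt\alpha\|R\|$ are $\tilde o(1)$.

Generate $V$ by the Gram–Schmidt process, so that $G=\sqrt NV_LU$ is an $N\times L$ standard Gaussian matrix with rows $g_i^H$, and $U$ is upper triangular. The Bartlett decomposition gives $\|U-I_L\|=\tilde O(\sqrt{L/N})$ w.h.p. Since $U$ is triangular, it changes the norm of every tail $(a_j,\dots,a_L)$ of a vector by a factor $1+\tilde o(1)$. Summation by parts then yields

$$\mathrm{tr}(\Lambda UBU^H)=(1+\tilde o(1))\,\mathrm{tr}(\Lambda B)\tag{19}$$

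for $B\succeq0$ and every diagonal $\Lambda$ with nonnegative nondecreasing entries.

For a matrix $Z$ with $N$ rows, put $Z_l=V_LV_L^HZ$ and $Z_h=Z-Z_l$. Define $B(Z)$ by $Z_lZ_l^H=GB(Z)G^H/N$. Write

$$q_i(B)=g_i^HBg_i,\qquad r_i(B)=q_i(B)-\mathrm{tr}\,B.$$

Let $B_0=\mathrm{diag}(p_1,\dots,p_L)$. Since $K\le L$, the variables $q_i:=q_i(B_0)$ are i.i.d. copies of $q$.

Call $Z$ *admissible* if $\mathrm{tr}\,Z^H(E+\mu)Z=\tilde O(\mu)$, and call $B\succeq0$ admissible if $\mathrm{tr}(\Sigma^{-1}B)=\tilde O(\mu)$. The logarithmic exponents are arbitrary but fixed, and only finitely many are used. By (19), $B(Z)$ is admissible whenever $Z$ is.

**Lemma 2.** *The following hold w.h.p., uniformly in $B$ and $\xi$.*

*(a) For $\xi\ge0$ and $B\succeq0$,*

$$\langle\xi q(B)\rangle=\tilde O\big(\langle\xi\rangle/\mu+\eta^2\|\xi\|_\infty\big)\,\mathrm{tr}(\Sigma^{-1}B).$$

*(b) Let $F:\mathbb R\to[0,1]$ be measurable and let $\omega$ be 1-Lipschitz with $\omega(0)=0$, both chosen independently of $G$. For differences $B$ of admissible matrices,*

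$$\langle F(q)\omega(r(B))\rangle-\mathbb E\big[F(q_1)\omega(r_1(B))\big]=\tilde O\Big(\eta\sqrt{\mu\,\mathbb EF(q)^2}+\mu\eta^2\Big).$$

*(c) For $0\le\xi\le1$ and admissible $B$ with $\|B\|_F=\tilde O(\sigma)$,*

$$\langle\xi|r(B)|\rangle=\tilde O\Big(\sigma\langle\xi\rangle+\eta\sqrt{\mu\langle\xi^2\rangle}+\mu\eta^2\Big).$$

*Proof:* (a) Let $G_{\mathcal I}$ consist of the rows indexed by $\mathcal I$. Gaussian concentration of the operator norm and a union bound give $\|G_{\mathcal I}\Sigma^{1/2}\|^2=\tilde O(|\mathcal I|/\mu+\mathrm{tr}\,\Sigma)$ for all $\mathcal I$. Apply this to $\mathcal I=\{i:\xi_i>t\}$ and integrate over $t$.

(b) By symmetrization and contraction [17], the expected supremum is at most $\tilde O(\mu/N)\,\mathbb E\|\sum_iM_i\|$, where

$$M_i=\epsilon_iF(q_i)\,\Sigma^{1/2}(g_ig_i^H-I_L)\Sigma^{1/2}$$

and the $\epsilon_i$ are independent signs. For independent centered Hermitian matrices of size at most $N$, [18] gives

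$$\mathbb E\Big\|\sum_iM_i\Big\|\le C\sqrt{\ln N}\,\Big\|\sum_i\mathbb EM_i^2\Big\|^{1/2}+C\ln N\,\big(\mathbb E\max_i\|M_i\|^2\big)^{1/2}.$$

Truncating the Gaussian factors at logarithmic levels gives $\|\mathbb EM_i^2\|=\tilde O((\mathbb EF^2+N^{-9})\,\mathrm{tr}\,\Sigma/\mu)$. The last term is $\tilde O(\mathrm{tr}\,\Sigma)$. Markov's inequality proves (b).

(c) Fix $\mathcal I$ of size $n$. Let $\Psi$ be the supremum of $|\sum_{i\in\mathcal I}r_i(B)|$ over the stated class, and let $b=\sup\|B\|=\tilde O(\sigma)$. The argument for (b) gives $\mathbb E\Psi=\tilde O(\sqrt{n\mu\,\mathrm{tr}\,\Sigma}+\mu\,\mathrm{tr}\,\Sigma)$. The uniform Hanson–Wright inequality [19, Theorem 2.4] states that

$$\mathbb P(\Psi>\mathbb E\Psi+t)\le2e^{-c\min\{t^2/a^2,\,t/b\}},\qquad a^2=\mathbb E\sup_B\sum_{i\in\mathcal I}q_i(B^2).$$

Since $B^2/b$ also belongs to the class, $a^2\le\tilde O(n\sigma^2)+b\,\mathbb E\Psi$. Thus $\Psi=\tilde O(n\sigma+\mathbb E\Psi)$ except with probability $2N^{-3n}$.

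Take a union bound, and split each $\mathcal I$ according to the sign of $r_i(B)$. For all $\mathcal I$,

$$\frac1N\sum_{i\in\mathcal I}|r_i(B)|=\tilde O\Big(\sigma\frac nN+\eta\sqrt{\frac{\mu n}N}+\mu\eta^2\Big).$$

Integrate over the level sets of $\xi$, using $n/N\le\langle\xi^2\rangle/t^2$ at levels $t\ge1/N$. ∎

For admissible $Z$ and $B=B(Z)$, we have $\|Z_h\|_F^2=\tilde O(\mu\|R\|)$. Together with Lemma 2(b) for $F=1$ and $\omega(t)=t$, this gives

$$\|Z\|_F^2=\mathrm{tr}\,B+\tilde O(\sqrt\mu),\qquad\|ZZ^H-V_LBV_L^H\|_F=\tilde o(\|B\|_F+\sigma).\tag{20}$$

**Lemma 3.** *W.h.p. the following holds for all $\delta\ge0$ with $\langle\delta\rangle=\tilde O(\sqrt{\alpha\mu})$ and $\langle\delta^2\rangle=\tilde O(\mu)$, and all admissible $Z$. Put $\psi=\delta/(1+\gamma\delta)$, $B=B(Z)$ and $\mathcal I=\{i:\delta_i>\sqrt\mu\}$.*

*There is a matrix $\hat Z_h$ with $V_L^H\hat Z_h=0$, determined by $\delta$ and $Z_l$, such that $\|E^{1/2}\hat Z_h\|_F^2=\tilde O(\mathrm{tr}(\Sigma^{-1}B))$. With $D_\delta(Z)=\|E^{1/2}(Z_h-\hat Z_h)\|_F^2$,*

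$$\mathrm{tr}\,Z^H(E+\delta)Z\ \ge\ \mathrm{tr}(E_LB)+\langle\psi q(B)\rangle+D_\delta(Z)+\tilde o(\mu),\tag{21}$$

*with equality when $Z_h=\hat Z_h$. Moreover, with $x_i=N(ZZ^H)_{ii}$,*

$$\Big\langle1_{\mathcal I}\big(\sqrt x-(1-\gamma\psi)\sqrt{q(B)}\big)^2\Big\rangle\le CD_\delta(Z)+\tilde o(\mu).\tag{22}$$

*Proof:* For a fixed unit vector $a$, the form $a^HRa$ is a $2\|R\|$-Lipschitz function of a uniform point on the sphere, with mean $\mathrm{tr}\,R/N$. Concentration on the sphere and nets of sparse vectors give, simultaneously for all sets of size at most $N^{1-\varepsilon}$,

$$\|R_{\mathcal{II}}-\gamma\|=\tilde O(\|R\|N^{-\varepsilon/2})+\tilde o(1)=\tilde o(1).\tag{23}$$

Our set $\mathcal I$ qualifies, since $|\mathcal I|\le N\langle\delta\rangle/\sqrt\mu=\tilde O(N\sqrt\alpha)$.

Let $\delta'=\delta1_{\mathcal I^c}$. Then $\langle\delta'^2\rangle\le\sqrt\mu\langle\delta\rangle$, so Lemma 2(a) gives $\|\delta'Z_l\|_F^2=\tilde O(\mu\sqrt\alpha)$. Expand $Z=Z_l+Z_h$, and use $\|Z_h\|_F^2=\tilde O(\mu\|R\|)$ and $0\le\delta-\psi\le\gamma\delta^2$. This gives

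$$\mathrm{tr}\,Z^H\delta'Z=\langle1_{\mathcal I^c}\psi q(B)\rangle+\tilde o(\mu).$$

It remains to treat $\mathrm{tr}\,Z_h^HEZ_h+\mathrm{tr}\,Z^H\delta1_{\mathcal I}Z$. Let $A$ consist of the rows of $Z_l$ in $\mathcal I$, and restrict $\delta$ and $\psi$ to $\mathcal I$. This quadratic function of $Z_h$ is minimized at $\hat Z_h=-R_{\cdot\mathcal I}\Gamma$, where

$$\Gamma=(\delta^{-1}+R_{\mathcal{II}})^{-1}A=\big(1+\psi(R_{\mathcal{II}}-\gamma)\big)^{-1}\psi A.$$

Its value at any $Z_h$ exceeds the minimum by at least $D_\delta(Z)$. By (23) and operator monotonicity of the inverse, the minimum is

$$\mathrm{tr}\,A^H\Gamma=\langle1_{\mathcal I}\psi q(B)\rangle+\tilde o(\|\psi A\|_F^2).$$

Lemma 2(a) gives $\|\psi A\|_F^2=\tilde O(\mathrm{tr}(\Sigma^{-1}B))$. With (19), this proves (21). It also gives the stated bound on $\|E^{1/2}\hat Z_h\|_F^2=\mathrm{tr}\,\Gamma^HR_{\mathcal{II}}\Gamma$.

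Finally, the rows of $Z$ in $\mathcal I$ equal $A-R_{\mathcal{II}}\Gamma+(Z_h-\hat Z_h)_{\mathcal I}$. Here $\|R_{\mathcal{II}}\Gamma-\gamma\psi A\|_F=\tilde o(\sqrt\mu)$, and the last term has squared norm at most $\|R_{\mathcal{II}}\|D_\delta(Z)$. This proves (22). ∎

### D. Proof of Theorem 1

*1) Optimality Conditions:* Let $X=ZZ^H$ be optimal, $x_i=NX_{ii}$ and $M=W^{1/2}XW^{1/2}$. The gradient of $f$ at $X$ is $W-\Delta$, where

$$\Delta=\rho W^{1/2}M(1+\rho M)^{-1}W^{1/2}\succeq0.$$

Slater's condition holds, so there are $\delta\ge0$ and $m\in\mathbb R$ with

$$S:=E+\Delta+\delta-m\succeq0,\qquad SZ=0,\qquad\delta_i(\kappa-x_i)=0.$$

In particular,

$$m=\mathrm{tr}\big((E+\Delta)X\big)+\kappa\langle\delta\rangle.\tag{24}$$

By (13), $\mathrm{tr}(EX)+\rho\|M\|_F^2/4\le\lambda_1-f(X)=O(\mu)$. Hence $Z$ is admissible and $\mathrm{tr}(\Delta X)=O(\mu)$. Since $\mathrm{tr}(\Delta X_u)\le\mathrm{tr}\,\Delta/k=O(\mu)$, the inequality $\mathrm{tr}(SX_u)\ge0$ gives $m\le O(\mu)+(1+d/2)\langle\delta\rangle$. With (24), this shows that $d\langle\delta\rangle=O(\mu)$. Thus $\langle\delta\rangle$ and $m$ are $\tilde O(\sqrt{\alpha\mu})$. Also

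$$\kappa\langle\delta^2\rangle=\|\delta Z\|_F^2=\|(m-E-\Delta)Z\|_F^2=\tilde O(\mu).$$

So Lemma 3 applies to $\delta$. Put $\psi=\delta/(1+\gamma\delta)$ and $B_*=B(Z)$.

Since $\|(W-1)Z\|_F=\tilde O(\sqrt\mu)$, we have $\|M-X\|_F=\tilde O(\sqrt\mu)$ and $\|\Delta-\rho X\|_F=\tilde O(\rho\sqrt\mu)$. Hence $\rho\|B_*\|_F^2=\tilde O(\mu)$. Using (20) and $\rho\sigma^2\le\mu$, we obtain

$$f(X)=\lambda_1-\mathrm{tr}(EX)-\tfrac\rho2\|B_*\|_F^2+\tilde o(\mu).\tag{25}$$

In the same way, if $Z'$ is admissible, $B'=B(Z')$ and $\rho\|B'\|_F^2=\tilde O(\mu)$, then

$$\mathrm{tr}\,Z'^H\Delta Z'=\rho\,\mathrm{tr}(B_*B')+\tilde o(\mu).\tag{26}$$

*2) Comparison with (4):* The predicted multipliers are $\delta^0_i=\gamma^{-1}(\sqrt{q_i/\kappa}-1)_+$. They satisfy

$$\psi_i^0:=\frac{\delta_i^0}{1+\gamma\delta_i^0}=\varphi(q_i),\qquad\Phi(q_i)=\psi_i^0q_i-\kappa\delta_i^0.$$

Since $(\delta_i^0)^2\le\Phi(q_i)$, Lemma 1(a) and the inequalities of Cauchy–Schwarz and Markov show that w.h.p. Lemma 3 applies to $\delta^0$. Likewise, $\langle1_{q>\kappa-u}\rangle=\tilde O(\alpha)$. The variance of $\langle\Phi(q)\rangle$ is $\tilde O(\mu/N)$, so w.h.p. $\langle\Phi(q)\rangle=\mathbb E\Phi(q)+\tilde o(\mu)$.

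By phase symmetry, $\mathbb E[\varphi(q_1)r_1(B)]=\sum_jp_j\theta_jB_{jj}$. Thus (5) and Lemma 2(b) give, for all admissible $B$,

$$\mathrm{tr}(E_LB)+\rho\,\mathrm{tr}(B_0B)+\langle\psi^0r(B)\rangle=\nu\,\mathrm{tr}\,B+\mathrm{tr}\big((E_L-\nu)_+B\big)+\tilde o(\mu).\tag{27}$$

Below, the error $\tilde O(\sqrt\mu)$ in (20) is multiplied by $m$, $\nu$, $\langle\psi\rangle$ or $\langle\psi^0\rangle$. Each such product is $\tilde o(\mu)$.

Put $J_0=\mathrm{tr}(E_LB_0)+\langle\Phi(q)\rangle$. For a lower bound, start from

$$\mathrm{tr}(EX)=\mathrm{tr}\big((E+\delta^0)X\big)-\kappa\langle\delta^0\rangle+\langle\delta^0(\kappa-x)\rangle.$$

Apply (21) with $\delta^0$, and then (27) to both $B_*$ and $B_0$. Since $(E_L-\nu)_+B_0=0$,

$$\mathrm{tr}(EX)\ge J_0+\rho\,\mathrm{tr}\big(B_0(B_0-B_*)\big)+\mathrm{tr}\big((E_L-\nu)_+B_*\big)+D_{\delta^0}(Z)+\langle\delta^0(\kappa-x)\rangle+\tilde o(\mu).\tag{28}$$

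For an upper bound, consider $t\mapsto\kappa t/(1-\gamma t)-tq_i$ on $[0,1/\gamma)$. Its second derivative is at least 2. It attains its minimum $-\Phi(q_i)$ at $\psi_i^0$, where its slope is $(\kappa-q_i)_+$. Hence

$$\psi_iq_i-\kappa\delta_i\le\Phi(q_i)-(\kappa-q_i)_+\psi_i-(\psi_i-\psi_i^0)^2.$$

Let $Z_0$ have $B(Z_0)=B_0$ and attain equality in (21) for the true multipliers $\delta$. Then $\mathrm{tr}\,Z_0^HSZ_0\ge0$, together with (24) and (26), yields

$$\mathrm{tr}(EX)\le J_0+\rho\,\mathrm{tr}\big(B_*(B_0-B_*)\big)-\langle(\kappa-q)_+\psi\rangle-\langle(\psi-\psi^0)^2\rangle+\tilde o(\mu).\tag{29}$$

Comparing (28) with (29) gives

$$\begin{aligned}&\rho\|B_*-B_0\|_F^2+\mathrm{tr}\big((E_L-\nu)_+B_*\big)+D_{\delta^0}(Z)\\&\qquad+\langle\delta^0(\kappa-x)\rangle+\langle(\kappa-q)_+\psi\rangle+\langle(\psi-\psi^0)^2\rangle=\tilde o(\mu).\end{aligned}\tag{30}$$

All six terms are nonnegative. It follows that $\mathrm{tr}(EX)=J_0+\tilde o(\mu)$, and (25) proves (6).

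*3) Upper Bound on the Rank:* Split the antennas according to whether $q_i\le\kappa-u$. By (30) and Cauchy–Schwarz,

$$\langle|\psi-\psi^0|\rangle=\tilde o(\mu/u)+\tilde o(\sqrt{\alpha\mu})=\tilde o(\mu/\sigma).$$

Let $Z'$ be admissible, and suppose $B'=B(Z')$ has $\|B'\|_F=\tilde O(\sigma)$. Lemma 2(c) gives $\langle(\psi-\psi^0)r(B')\rangle=\tilde o(\mu)$. Combining (21), (26), (27) and (30),

$$\mathrm{tr}\,Z'^HSZ'\ge\mathrm{tr}\big((E_L-\nu)_+B'\big)+(\nu+\langle\psi\rangle-m)\,\mathrm{tr}\,B'+D_\delta(Z')+\tilde o(\mu).$$

Equality holds for $Z'=Z_0$, so the negative part of $\nu+\langle\psi\rangle-m$ is $\tilde o(\mu)$. Consequently, for every such $Z'$,

$$SZ'=0\quad\Longrightarrow\quad\mathrm{tr}\big((E_L-\nu)_+B'\big)+D_\delta(Z')=\tilde o(\mu).\tag{31}$$

Suppose that $\mathrm{rank}\,X>n_++\tau k$, where $n_+=n(\nu+\tau\mu)=\tilde O(k)$. Choose $\lfloor n_++\tau k\rfloor+1$ orthonormal vectors in $\ker S$, and let them be the columns of $\sqrt kZ'$. Then $\|Z'\|_F^2=\tilde O(1)$ and $\|B'\|_F=\tilde O(\sigma)$.

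We first check that $Z'$ is admissible. Write $\mathrm{tr}\,Z'^H(E+\mu)Z'=t\mu$. If $t\ge1$, then (31) applies to $Z''=Z'/\sqrt t$. With $B''=B(Z'')$, it gives

$$\mathrm{tr}(\Sigma^{-1}B'')\le(\nu+\mu)\,\mathrm{tr}\,B''+\tilde o(\mu)=\tilde O(\mu/t)+\tilde o(\mu).$$

Since $D_\delta(Z'')=\tilde o(\mu)$, Lemma 3 gives the same bound for $\|E^{1/2}Z''_h\|_F^2$. Hence $\mu=\tilde O(\mu/t)+\tilde o(\mu)$, which forces $t=\tilde O(1)$.

Thus (31) applies to $Z'$ itself. However, $UB'U^H\preceq I_L/k$, and its trace is at least $n_+/k+\tau-\tilde O(\mu\|R\|)$. By (19), for a small enough exponent in $\tau=N^{-c}$,

$$\mathrm{tr}\big((E_L-\nu)_+B'\big)\ge\tau^2\mu/2.$$

The error bound in (31) does not depend on $\tau$, so this is a contradiction when $c$ is small.

*4) Convergence of the Covariance:* We claim that

$$\|B_*-B_0\|_F=\tilde o(\sigma).\tag{32}$$

Lemma 1(c) leaves three cases. If $\rho=\tilde\Omega(\alpha)$, then (32) follows directly from (30). If $\nu\le e_2/2$, then $K=1$ and $k=\tilde O(1)$. By (30) and (F3), $\sum_{j\ge2}(B_*)_{jj}=\tilde o(1)$, and (20) gives (32).

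In the remaining case, $e^{-I}=\tilde\Omega(\alpha)$. Let $F$ be the indicator of $(\kappa+u,3\kappa]$, and let $\omega(t)=\min\{|t|,\sigma\}$. If $F(q_i)=1$, then $\delta_i^0=\tilde\Omega(\sigma)$, which exceeds $\sqrt\mu$. For these antennas put

$$a_i=(1-\gamma\psi_i^0)\sqrt{q_i(B_*)}=\sqrt{\kappa q_i(B_*)/q_i}.$$

Then $q_i(B_*)-q_i=(q_i/\kappa)(a_i^2-\kappa)$. By (20),

$$\omega\big(r_i(B_*-B_0)\big)=\tilde O\big(|a_i-\sqrt{x_i}|+(\kappa-x_i)+\sqrt\mu\big).$$

Now (22), (30) and $\langle F(q)\rangle=\tilde O(\alpha)$ give $\langle F(q)\omega(r(B_*-B_0))\rangle=\tilde o(\alpha\sigma)$. By Lemma 2(b),

$$\mathbb E\big[F(q_1)\omega(r_1(B))\big]\Big|_{B=B_*-B_0}=\tilde o(\alpha\sigma).\tag{33}$$

We bound this expectation from below for fixed $B$, in the spirit of the small-ball method [20]. Tilt at $t=\kappa+u$. By (15), $I(t)=I+O(1)$ and $v=O(\ln N)$. Under the tilted law, the event $0<T\le1$ has probability at least $c/v$, and it implies $F(q_1)=1$.

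Under that law $g_1$ is Gaussian with covariance $\mathrm{diag}(1+w_j)\succeq I_L$, so $r_1(B)$ has variance at least $\|B\|_F^2$. The Carbery–Wright inequality [21] states that a quadratic polynomial $P$ of a Gaussian vector satisfies $\mathbb P(|P|\le z\|P\|_{L^2})\le C\sqrt z$. Take $z$ to be a small multiple of $v^{-2}$ and undo the tilt. This gives

$$\mathbb E\big[F(q_1)\omega(r_1(B))\big]=\tilde\Omega\big(\alpha\min\{\|B\|_F,\sigma\}\big).$$

With (33), this proves (32). Since $\|p\|\ge K^{-1/2}=\tilde\Omega(\sigma)$, (7) follows from (20).

*5) Lower Bound on the Rank:* If $e_j<\nu-\tau\mu$, then (5) and Lemma 1 give $p_j=\tilde\Omega(\tau/k)$. Since $\mathrm{rank}\,B_*\le\mathrm{rank}\,X$, the Eckart–Young theorem and (32) imply

$$\big(n(\nu-\tau\mu)-\mathrm{rank}\,X\big)_+\,\frac{\tau^2}{k^2}=\tilde o(1/k).$$

For a small enough exponent in $\tau$, this is the lower bound in (8). ∎

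### E. Proof of Theorem 2

In both parts, $\rho\le\alpha$ for large $N$. For $\kappa\le2\ln N$, (14) and (18) give

$$I\le s\kappa\le K\kappa,\qquad p_j\theta_j=b\,\zeta_jw_j,\qquad\zeta_j\asymp1,\tag{34}$$

where $b>0$ does not depend on $j$. All limits below are in probability.

*1) Part (a):* By Lemma 1(a) and (34), $K\to\infty$, and hence $N^{2/3}\nu\to\infty$. By (F2), $\nu\asymp(K/N)^{2/3}$ and $e_j/\nu=(j/K)^{2/3}+o(1)$ uniformly for $j\le K$. Since $\rho=o(\nu)$, (5) becomes

$$p_j\theta_j=\nu\big(\ell(j/K)+o(1)\big).\tag{35}$$

Summing over $j$ and using Lemma 1(b) gives $e^{-I}=\tilde\Omega(\alpha)$. Together with Lemma 1(a), this yields

$$I=\ln(1/\alpha)+O(\ln\ln N)=\big(\tfrac23+o(1)\big)\ln\big(N\min\{1,d\}^5\big).\tag{36}$$

By (34) and (35), $\max_jw_j/v=O(K^{-1/2})$. Lindeberg's theorem shows that $(T+w_j\chi)/v$ tends to a standard normal law, uniformly in $j$. Log-concave densities that converge weakly to the normal law converge locally uniformly [22]. Dominated convergence in (18) therefore gives $\zeta_j\to(2\pi)^{-1/2}$ uniformly. Thus $w_j=w(\ell(j/K)+o(1))$ for some scalar $w>0$.

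Each of the functions $h(z)=z/(1+z)$, $z^2/(1+z)$ and $z-\ln(1+z)$ is increasing and satisfies $h(tz)\le t^2h(z)$ for $t\ge1$. Hence, uniformly in $w$,

$$\sum_jh(w_j)=(1+o(1))\,K\int_0^1h(w\ell).$$

Indeed, the last $\epsilon K$ terms contribute a fraction $O(\epsilon)$ of the sum, and the other terms have relative error $o(1)$. By (14),

$$d\sim\frac{\int(w\ell)^2/(1+w\ell)}{\int w\ell/(1+w\ell)},\qquad I\sim K\int\big(w\ell-\ln(1+w\ell)\big).$$

Since $\int\ell=2/5$, the first ratio equals $\frac25\big(\int\ell/(1+w\ell)\big)^{-1}-1$. It is continuous and strictly increasing in $w$. It is asymptotic to $4w/7$ at zero and to $2w/5$ at infinity. Therefore $w\sim w_\kappa$.

Integration by parts, with $t\ell'(t)=-\frac23(1-\ell(t))$ and (9), gives

$$\int_0^1\big(w_\kappa\ell-\ln(1+w_\kappa\ell)\big)=\frac{4w_\kappa(1+w_\kappa-\kappa)}{15\kappa}.$$

With (36), this shows that $K$ has the asymptotics (10). Finally, $\tau\mu=o(\nu)$ and $\tau k=o(K)$. Thus (8) and (F2) give $\mathrm{rank}\,X\sim K$.

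*2) Part (b):* The case $a>2/3$ is contained in Appendix F, so let $a<2/3$. Here $k=\tilde O(1)$. Lemma 1(a) gives $I\ge(\frac23-o(1))\ln N$, so $K\ge2$ by (34). Then $\nu>e_2$, $\rho=o(\nu)$ and $\theta_1=\tilde\Omega(N^{-2/3})$. By Lemma 1(b), $I\sim\frac23\ln N$.

By (14), $d$ is a weighted average of the $w_j$. With (15), this gives $\max_jw_j\asymp\ln N$. It follows from (34) that

$$w_j\asymp\frac{\nu-e_j-\rho p_j}\nu\,\ln N\qquad(j\le K).\tag{37}$$

Each $j$ with $e_j<\nu/2$ contributes at least $c\ln N$ to $I$, so $n(\nu/2)=O(1)$. By (F1), $K$ is bounded in probability. For the same reason, $\nu$ and the gaps $e_{j+1}-e_j$ with $j\le K$ are of exact order $N^{-2/3}$ in probability. Thus $w_j\to\infty$ for $j<K$, and (14) yields

$$K-1+\frac{w_K}{1+w_K}+o(1)=s=\frac{I+\sum_j\ln(1+w_j)}\kappa\longrightarrow\frac2{3a}.$$

The limit is not an integer, so $K=\lceil2/(3a)\rceil$ and $w_K\asymp1$. By (37), $c\nu/\ln N\le\nu-e_K=o(N^{-2/3})$. Hence $n(\nu\pm\tau\mu)=K$ w.h.p. Since $\tau k<1$, (8) gives $\mathrm{rank}\,X=K$. ∎

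### F. Proof of Theorem 3

We may pass to subsequences. If $\kappa=o(\ln N)$, then $x=-\infty$ and Theorem 2(a) proves the claim. If $\kappa\ge2\ln N$, Proposition 1 applies. Water-filling has rank one exactly when $\rho\le1/\lambda_2-1/\lambda_1=(1+o_P(1))e_2$, and (F1) gives (11).

It remains to treat $c\ln N\le\kappa\le2\ln N$. Here $\tau k<1$, and w.h.p. $\tau\mu=o(e_2)$. Put

$$b_N=\rho+\mathbb E[\chi\varphi'(\chi)]=\rho+\frac{\sqrt\kappa}{2\gamma}\int_\kappa^\infty\frac{e^{-t}}{\sqrt t}\,dt=\rho+(1+o(1))\frac{e^{-\kappa}}{2\gamma},$$

and fix $\epsilon\in(0,1)$.

If $e_2\ge(1+\epsilon)b_N$, then $p=(1,0,\dots,0)$ satisfies (5) with $\nu=b_N$. Hence $n(\nu+\tau\mu)=1$, and by (8) every optimizer has rank one.

Now let $e_2\le(1-\epsilon)b_N$, and suppose that some optimizer has rank one. By (7) and $K=\tilde O(1)$, there is an index $j$ with $p_j=1-\tilde o(1)$. The variable $q-p_j\chi_j$ is independent of $\chi_j$ and is at most 1 with probability $1-o(1)$. Since $\kappa/p_j=\kappa+o(1)$,

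$$\theta_j\ge(1-o(1))\frac{\sqrt\kappa}{2\gamma}\,\mathbb E\big[\chi(\chi+1)^{-3/2}1_{\chi>\kappa/p_j}\big]=(1-o(1))\frac{e^{-\kappa}}{2\gamma}.$$

By (5), $\nu\ge p_j(\rho+\theta_j)\ge(1-o(1))b_N$. Then $n(\nu-\tau\mu)\ge2$, which contradicts (8).

The gap $A_1-A_2$ has a continuous distribution on $(0,\infty)$. Applying (F1) and letting $\epsilon\to0$ proves (11). ∎
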